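# The Price of Exact Sparse Alignment in Spectral Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral transfer for low-rank regression assumes that the target singular vectors are exactly sparse in the singular bases of a source. For one vector, exact sparsity is a harmless idealization of approximate sparsity, because one can threshold. We ask whether the same holds for an orthonormal family, where thresholding destroys orthogonality. Suppose that $r$ singular vectors have all but a small fixed fraction of their energy on $Kr$ entries, and that the source has rank $\kappa r$, with $\kappa$ at least a suitable constant. We show that they are close to an exactly orthonormal family with $k$ nonzero entries per vector, where $k$ does not depend on $r$. The price, however, is exponential. The optimal $k$ is $\exp(\Theta(\sqrt K))$ when $\kappa\gtrsim K^2$, and $\exp(\Theta(K))$ when $\kappa$ is constant. In between, we determine $\log k$ up to a factor $\log K$. The lower bounds extend to the coefficient matrix: for some targets, no matrix with substantially sparser singular vectors, of any rank, is appreciably closer than the zero matrix.

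## 1 Introduction

Sparse singular vectors make a low-rank regression model interpretable. Zhao, Kolar and Lv (2026) use them for transfer learning. Their SMART framework writes the target singular vectors in the singular bases of a source matrix, and its error bounds scale with the number $s_u^*+s_v^*$ of nonzero coordinates.

In an application, a target factor is more likely to be concentrated on a few source directions than to vanish on all the others. In ordinary sparse regression this distinction costs little. If a vector has 99% of its energy on $K$ coordinates, then it is close to a $K$-sparse vector.

That argument fails for singular vectors, because thresholding destroys orthogonality and orthogonalizing again destroys sparsity. This raises a basic question about the model. *If a target is approximately sparsely aligned with the source, is it close to a target that is exactly sparsely aligned, and how large must $s_u^*+s_v^*$ be?*

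Let $K$ be the approximate sparsity per vector, and let $\kappa$ be the ratio of the source rank to the target rank. We show that the exact sparsity $k^\star$ needed in the worst case over all target ranks satisfies

$$
\sqrt K+\frac K\kappa\ \lesssim\ \log k^\star\ \lesssim\ \Big(\sqrt K+\frac K\kappa\Big)\log(\kappa\wedge K).
$$

The logarithm on the right can be dropped when $\kappa$ is bounded and when $\kappa\gtrsim K^2$. Thus a dimension-free repair exists, but it is exponentially expensive. Additional source directions lower the exponent from $K$ to $\sqrt K$, and no number of them lowers it further. At finite rank, approximate sparsity $\log^4r$ can force exact sparsity polynomial in $r$.

### 1.1 Related works

**Sparsity and orthogonality.** Orthonormal sparse factors underlie column-sparse principal subspaces (Vu and Lei, 2013), SOFAR (Uematsu et al., 2019) and SMART. These works assume that the truth lies in a sparse class. Benidis et al. (2016) give algorithms for orthogonal sparse PCA, and Beasley, Brualdi and Shader (1993) study zero patterns of orthogonal matrices.

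The closest repair procedure we know is that of Del Pia and Zhou (2026). They orthogonalize a sparse matrix $A$ by two-column updates, which add $\sum_{l\ne j}|(A^\top A)_{jl}|$ to the squared norm of column $j$. This is small in their setting, where the number of columns is fixed, but it can be of order $K$ in ours. Ranard, Walter and Witteveen (2026) round approximately local quantum cellular automata to exactly local ones, using one-dimensional geometry. We know of no earlier result giving the dimension-free cost of orthogonalization for unstructured supports.

**Sources of the techniques.** Our first construction is a transducer in the sense of Belovs, Jeffery and Yolcu (2023), and its iteration step is their Theorem 3.2. Its stationary vectors come from electrical flows, as in Belovs (2013). Our second construction combines group commutators with the random product formula of Campbell (2019).

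The $\sqrt K$ lower bound uses the kernel $t^{\mathrm{dist}}$, which is positive semidefinite on trees (Haagerup, 1979). We transfer it to small subgraphs by random edge deletion, an idea from the Sherali–Adams lower bounds of Charikar, Makarychev and Makarychev (2009). O'Donnell and Schramm (2018) study the corresponding local certificates. We show that a sparse SVD supplies such a certificate, and then apply Bernstein's inequality in $t$.

### 1.2 Organization and notation

**Organization.** Section 2 states the problem, Section 3 gives two constructions, and Section 4 gives the main results. Section 5 lists what remains open. The theorems are proved in the Appendix.

**Notation.** We write $|A|_0$ for the number of nonzero entries of $A$ and $|A|_1$ for the sum of their absolute values. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The set of $m\times r$ matrices with orthonormal columns is $\mathrm{St}(m,r)$, and $(A;B)$ denotes vertical stacking. An accuracy $\varepsilon\in(0,1/3]$ is fixed throughout. The constant $C$ is universal, while $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$. Their values may change between occurrences.

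## 2 Model setting and problem setup

Let $\mathbf C^*\in\mathbb R^{p\times q}$ be the rank-$r$ coefficient matrix of a multi-task regression. Let the source matrix have rank $m=\kappa r$. Complete its left and right singular vectors to orthonormal bases, and write all matrices in these bases.

We call a matrix *contained* if it vanishes outside the leading $m\times m$ block. This is the spectral containment condition of Zhao, Kolar and Lv. For a contained target, that block is $P_uD^*P_v^\top$ with $P_u,P_v\in\mathrm{St}(m,r)$, and their alignment measures are $s_u^*=|P_u|_0$ and $s_v^*=|P_v|_0$. For any $\mathbf C\in\mathbb R^{p\times q}$, put

$$
s(\mathbf C)=\min\{|U|_0+|V|_0:\ \mathbf C=U\Lambda V^\top\text{ is a compact SVD}\}.
$$

**Definition 1 (Approximate sparse alignment).** Let $K\ge2$ be an integer. A matrix $P\in\mathrm{St}(m,r)$ is *$K$-aligned* if $\|P-A\|_F\le\varepsilon\sqrt r$ for some $A$ with $|A|_0\le Kr$.

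Equivalently, the $Kr$ largest entries of $P$ carry at least a fraction $1-\varepsilon^2$ of its energy. We assume throughout that $\kappa\ge2/\varepsilon^2$.

## 3 Sparse orthogonalization algorithms

Let $P$ be $K$-aligned, let $A_0$ retain its $Kr$ largest entries in absolute value, and put $N=\lceil\sqrt K/\varepsilon^2\rceil$. By Definition 1 and the Cauchy–Schwarz inequality,

$$
\|A_0-P\|_F\le\varepsilon\sqrt r,\qquad |A_0|_1\le\sqrt K\,r\le\varepsilon^2Nr. \tag{1}
$$

For a matrix $A$ with $r$ columns, define

$$
H(A)=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\qquad Q(A)=(I+H(A))(I-H(A))^{-1},\qquad E=(I_r;0).
$$

The orthogonal matrices $Q(P)$ and $e^{\pi H(P)/2}$ both carry $E$ to $(0;P)$. We imitate them by short products of very sparse orthogonal matrices.

### 3.1 The network construction

**Step 1: Rounding.** Round the entries of $A_0$ toward zero to multiples of $1/N$, and call the result $A$. Let $\mathcal V$ consist of the $r$ columns and the nonzero rows of $A$. Let $H$ be the restriction of $H(A)$ to $\mathcal V$. Whenever $H_{u'u}>0$, draw $NH_{u'u}$ parallel edges from $u$ to $u'$.

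**Step 2: Ports.** Give each $u\in\mathcal V$ a set $\Pi_u$ of *ports*. It consists of $N$ *public* ports and one port for each incident edge.

**Step 3: Expanders.** On each $\Pi_u$, place a graph of maximum degree at most $\Delta$ whose Laplacian has second smallest eigenvalue at least $\gamma$. Such graphs exist in every order at least two, with universal $\Delta$ and $\gamma>0$ (see Alon, 2021; paths handle the bounded orders). Regard each expander edge as two opposite *arcs*. Our coordinates are the ports and the arcs. All coordinates other than public ports are *private*.

**Step 4: One iteration.** Put $S=\Sigma R$, with $R$ and $\Sigma$ as follows.

- The matrix $R$ is block diagonal. Each block consists of a port and the arcs leaving it. On that block, $R$ fixes the all-ones vector and negates its orthogonal complement.
- The signed permutation $\Sigma$ fixes public ports and swaps opposite arcs. On the tail and head ports of an edge from Step 1, it acts by $(a,b)\mapsto(-b,a)$.

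**Step 5: Repetition.** Make $N$ copies of the public coordinates, keeping one copy of the private ones. Let $W=S_N\cdots S_1$, where $S_t$ applies $S$ to the $t$th public copy and the private coordinates. Let $\iota$ be the isometry that spreads the unit vector $e_u\in\mathbb R^{\mathcal V}$ evenly over the $N^2$ public coordinates of $u$.

**Step 6: Output.** Choose an orthogonal matrix $O$ that fixes the private coordinates and has one $N^2\times N^2$ block for each $u$. That block sends $\iota e_u$ to a coordinate vector, which we label $u$. Return $P'=OW\iota E$. Its coordinates are assigned injectively to $\{1,\dots,m\}$, with the coordinate labelled by row $i$ assigned to $i$.

### 3.2 The commutator construction

This construction needs fewer source directions. Put

$$
h=N\wedge(\lfloor\varepsilon^2\kappa\rfloor-1),\qquad L=\lceil2N+N^2/h\rceil,\qquad\theta=\frac{\pi N}{2hL}.
$$

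**Step 1: Trimming.** Reserve the $(h+1)r$ rows of $P$ with smallest Euclidean norm, and let $\mathcal I$ be the set of remaining rows. Obtain $A$ from $A_0$ by zeroing the reserved rows and every row or column of $\ell_1$ norm above $N$. Write

$$
\mathbb R^m=\mathbb R^r\oplus\mathbb R^{hr}\oplus\mathbb R^{\mathcal I}.
$$

We call these summands block 1, the middle block and block 2. The first two occupy the reserved rows.

**Step 2: Sampling.** Regard $A$ as an $|\mathcal I|\times r$ matrix. The matrix $(|A_{ij}|/N)$ has row and column sums at most one, so by the Birkhoff–von Neumann theorem it is a convex combination of partial matchings. Attaching the signs of $A$ gives a random signed matching $J$ with

$$
\mathbb EJ=A/N,\qquad\mathbb E\|J\|_F^2=|A|_1/N.
$$

Draw independent copies $J_1,\dots,J_h$, and form the matrices with $hr$ rows

$$
B_1=\sqrt\theta\,(I_r;\dots;I_r),\qquad B_2=\sqrt\theta\,(J_1^\top;\dots;J_h^\top).
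$$

The columns of each $B_i$ have disjoint supports of size at most $h$, and their squared norms are at most $h\theta<1$.

**Step 3: One iteration.** Let $R_i$ act on block $i$ and the middle block by the orthogonal matrix

$$
\begin{pmatrix}T_i&-B_i^\top\\B_i&\Gamma_i\end{pmatrix},\qquad T_i=(I-B_i^\top B_i)^{1/2},\quad\Gamma_i=(I-B_iB_i^\top)^{1/2},
$$

and let it fix the remaining block. Put $G_0=(R_2R_1)^\top R_1R_2$. Obtain $G$ by conjugating $G_0$ with $\mathrm{diag}(I,\pm I,I)$, using an independent uniform sign.

**Step 4: Output.** Let $W$ be the product of $L$ independent copies of $G$. Return its first $r$ columns as $P'$.

## 4 Theoretical properties

### 4.1 Upper bound analysis

**Theorem 1 (Upper bound).** *There is a universal constant $C_0$ with the following property. For every $K$-aligned $P\in\mathrm{St}(m,r)$, there is $P'\in\mathrm{St}(m,r)$ with $\|P'-P\|_F\le C_0\varepsilon\sqrt r$ and at most $k$ nonzero entries in each column, where one may take*

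*(i) $\log k\le C_\varepsilon\sqrt K$ if $\kappa\ge C_\varepsilon K^2$;*

*(ii) $\log k\le C_\varepsilon(\sqrt K+K/\kappa)\log(\kappa\wedge K)$ in general.*

The proof is in Appendix A. If both $P_u$ and $P_v$ are $K$-aligned, the theorem gives a contained matrix $\mathbf C'$ with leading block $P_u'D^*P_v'^\top$. It has the same singular values as $\mathbf C^*$ and satisfies

$$
s(\mathbf C')\le2kr,\qquad\|\mathbf C'-\mathbf C^*\|_F\le2C_0\varepsilon\sqrt r\,\|\mathbf C^*\|_2.
$$

### 4.2 Lower bound

Nearby matrices can have very different singular vectors. We therefore prove the lower bound for the coefficient matrix itself.

**Theorem 2 (Lower bound).** *Let $k\ge2$, and suppose that one of the following holds:*

*(a) $\log k\le c_\varepsilon\min\{\sqrt K,\ \log r/\log^2K\}$;*

*(b) $K\le r^{c_\varepsilon}$ and $\log k\le c_\varepsilon\min\{K^{1/4},\ \log r\}$;*

*(c) $\log k\le c_\varepsilon K/\kappa$, and $r$ is sufficiently large in terms of $K,\kappa,\varepsilon$.*

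*Then there is a $K$-aligned $P\in\mathrm{St}(m,r)$ with the following property. Let $D$ be any $r\times r$ diagonal matrix with diagonal entries in $(0,1]$, and let $\mathbf C^*$ be $PD$ padded with zeros. Every $\mathbf C\in\mathbb R^{p\times q}$ with $s(\mathbf C)\le kr$ satisfies*

$$
\|\mathbf C-\mathbf C^*\|_F^2\ \ge\ \|\mathbf C^*\|_F^2-6\varepsilon^2r. \tag{2}
$$

*In case (c) only, $\mathbf C$ is required to be contained.*

The proof is in Appendix B.

To combine the theorems, take $\varepsilon$ so small that $(C_0^2+6)\varepsilon^2<1$. For an integer $\kappa$, let $k^\star(K,\kappa)$ be the infimum of the numbers $k$ with this property: for every $r$, every $K$-aligned $P\in\mathrm{St}(\kappa r,r)$ is within $C_0\varepsilon\sqrt r$ of some $P'\in\mathrm{St}(\kappa r,r)$ with $|P'|_0\le kr$.

**Corollary 3 (The price of exact alignment).** *For $K\ge C_\varepsilon$,*

$$
c_\varepsilon\Big(\sqrt K+\frac K\kappa\Big)\le\log k^\star(K,\kappa)\le C_\varepsilon\Big(\sqrt K+\frac K\kappa\Big)\log(\kappa\wedge K).
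$$

*Moreover, $k^\star=\exp(\Theta(K))$ for fixed $\kappa$, and $k^\star=\exp(\Theta(\sqrt K))$ uniformly over $\kappa\ge C_\varepsilon K^2$.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bound, take $r$ large and use case (a) or (c) of Theorem 2, whichever allows the larger $k$. Set $D=I$, and let $\mathbf C$ be $P'$ padded with zeros, so that $s(\mathbf C)\le|P'|_0+r$. If $|P'|_0\le(k-1)r$, then (2) gives $\|P'-P\|_F>C_0\varepsilon\sqrt r$. ∎

**Remark 1.** Inequality (2) is deterministic. It applies at every sample size to any estimate with sparse singular vectors, including one returned by SMART. The singular values may be distinct, for example equally spaced in $[1/2,1]$. The relative squared error is then at least $1-24\varepsilon^2$. Yet the same target is within relative squared error $4\varepsilon^2$ of a matrix with only $Kr$ nonzero entries.

**Remark 2.** Take $K=\lceil\log^4r\rceil$ in case (b). For large $r$, any approximation that beats (2) needs more than $r^{1+c_\varepsilon}$ nonzero entries in its singular vectors.

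## 5 Discussions

At large rank, exact sparse alignment is a much stronger assumption than approximate sparse alignment. This does not conflict with the near-minimax rates of Zhao, Kolar and Lv, whose matching regime has bounded rank. It shows that guarantees in terms of $s_u^*+s_v^*$ cannot be carried to approximately aligned targets of growing rank, by passing to a nearby exact model, without an exponential loss.

Three points remain open. For intermediate $\kappa$, our bounds on $\log k^\star$ differ by a factor of up to $\log K$. We have not determined the dependence on $\varepsilon$. We also do not treat the range $\kappa<2/\varepsilon^2$, which includes square orthogonal matrices.

## Appendix A Proof of Theorem 1

### A.1 Some technical lemmas

**Lemma 1 (Stability of the two rotations).** *For $P\in\mathrm{St}(m,r)$ and any $A\in\mathbb R^{m\times r}$, both $Q(A)E$ and $e^{\pi H(A)/2}E$ are within $4\|A-P\|_F$ of $(0;A)$ in Frobenius norm.*

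*Proof.* Put $X=\frac12(I;P)$. Then

$$
(I-H(A))X-E=\tfrac12(A^\top P-I;\,P-A),
$$
$$
(I+H(A))X-(0;A)=\tfrac12(I-A^\top P;\,P-A).
$$

Since $A^\top P-I=(A-P)^\top P$, both right-hand sides have norm at most $\|A-P\|_F$. The first claim follows because $Q(A)$ is orthogonal.

For the second claim, $e^{\pi H(P)/2}E=(0;P)$, and the exponential is 1-Lipschitz in Frobenius norm on skew-symmetric matrices. The distance is therefore at most $(\pi/\sqrt2+1)\|A-P\|_F$. ∎

Deleting zero rows of $A$ changes neither distance, because those coordinates are decoupled in $H(A)$.

**Lemma 2 (Stationary vectors).** *In Section 3.1, let $\iota_0$ be the isometry spreading $e_u$ evenly over the $N$ public ports of $u$. Put $Q=(I+H)(I-H)^{-1}$. There are private vectors $v_1,\dots,v_r$ with*

$$
S(\iota_0e_j\oplus v_j)=\iota_0Qe_j\oplus v_j,\qquad\sum_{j=1}^r\|v_j\|_2^2\le C(r+|A|_1).
$$

*Proof.* Fix $x\in\mathbb R^{\mathcal V}$, and define a vector $y$ on the ports. For an edge from $u$ to $u'$, set $y=-x_{u'}$ at its tail port and $y=x_u$ at its head port. These values sum to $N(Hx)_u$ over the edge ports of $u$. Set $y=-(Hx)_u$ at each public port of $u$. Then $y$ sums to zero on every $\Pi_u$.

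Let $\mathcal L$ be the Laplacian of the union of the expanders, and let $\psi=-\mathcal L^+y$. Put $f_a=\psi_\alpha-\psi_{\alpha'}$ for the arc $a$ from port $\alpha$ to port $\alpha'$. Then $f$ changes sign when an arc is reversed, and

$$
y_\alpha+\sum_{a\text{ leaving }\alpha}f_a=0,\qquad\|f\|_2^2\le\frac2\gamma\|y\|_2^2. \tag{3}
$$

Let $z$ equal $x_u+y_\alpha$ on the ports of $u$ and $x_u+f_a$ on its arcs. By (3), $Rz$ has entries $x_u-y_\alpha$ and $x_u-f_a$. Swapping opposite arcs restores $x_u+f_a$. On the two ports of an edge from $u$ to $u'$,

$$
(x_u-x_{u'},\,x_{u'}+x_u)\xrightarrow{R}(x_u+x_{u'},\,x_{u'}-x_u)\xrightarrow{\Sigma}(x_u-x_{u'},\,x_u+x_{u'}).
$$

Thus $Sz$ and $z$ have the same private part. If $v$ is the private part of $z/\sqrt N$, then

$$
S(\iota_0(I-H)x\oplus v)=\iota_0(I+H)x\oplus v.
$$

Put $\ell_u=\sum_{u'}|H_{uu'}|$. We have $|\Pi_u|=N(1+\ell_u)$ and $\|y\|_2^2=N\|Hx\|_2^2+N\sum_u\ell_ux_u^2$. By (3) and the bound on the expander degrees,

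$$
\|v\|_2^2\le C\Big(\|x\|_2^2+\|Hx\|_2^2+\sum_u\ell_ux_u^2\Big).
$$

Now take $x=x^{(j)}=(I-H)^{-1}e_j$. Skew-symmetry gives $\|x\|_2^2+\|Hx\|_2^2=1$ and $\|(I-H)^{-1}\|_2\le1$. In particular, $\sum_j(x_u^{(j)})^2\le1$ for every $u$. Summing over $j$ and using $\sum_u\ell_u=2|A|_1$ proves the lemma. ∎

**Lemma 3 (One commutator).** *In Section 3.2, put $Z=B_2^\top B_1$, and let $\widehat G$ be the principal submatrix of $G_0$ on blocks 1 and 2. Then*

$$
\|\widehat G-I-H(Z)\|_*\le32\|Z\|_F^2.
$$

*Proof.* We have $\Gamma_i-I=-B_i(I+T_i)^{-1}B_i^\top$. Hence the middle rows of $R_i-I$ have the form $B_iX_i$, and its middle columns have the form $X_i'B_i^\top$, where $\|X_i\|_2,\|X_i'\|_2\le\sqrt2$.

In either product of $R_1-I$ and $R_2-I$, only middle indices contribute to the inner sum. Each product therefore has Frobenius norm at most $2\|Z\|_F$, and

$$
\|G_0-I\|_F=\|R_1R_2-R_2R_1\|_F\le4\|Z\|_F.
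$$

Direct multiplication gives

$$
\widehat G_{21}=Z,\qquad\widehat G_{11}=T_1^2+B_1^\top\Gamma_2B_1,\qquad\widehat G_{22}=T_2^2+B_2^\top\Gamma_1B_2.
$$

Thus $\mathcal E=\widehat G-I-H(Z)$ has symmetric diagonal blocks and $\mathcal E_{21}=0$. Put

$$
Y=(G_0-I)^\top(G_0-I)=2I-G_0-G_0^\top.
$$

Then $\mathcal E_{11}=-Y_{11}/2$, $\mathcal E_{22}=-Y_{22}/2$ and $\mathcal E_{12}=-Y_{12}$. Hence $\|\mathcal E\|_*\le2\|Y\|_*=2\|G_0-I\|_F^2\le32\|Z\|_F^2$. ∎

### A.2 Proof of Theorem 1

**Part (i).** Use the network construction. By (1),

$$
\|A-P\|_F\le\varepsilon\sqrt r+\sqrt{Kr}/N\le2\varepsilon\sqrt r.
$$

Since $|\mathcal V|\le(K+1)r$, the number of coordinates is at most

$$
N^2|\mathcal V|+(\Delta+1)N(|\mathcal V|+2|A|_1)\le C_\varepsilon K^2r\le m.
$$

Step 6 is therefore possible, and $P'\in\mathrm{St}(m,r)$. Each column of $S$ has at most $\Delta+1$ nonzero entries, so each column of $P'$ has at most $N^4(\Delta+1)^N\le\exp(C_\varepsilon\sqrt K)$.

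Applying Lemma 2 to each public copy in turn gives

$$
W\big(\iota e_j\oplus v_j/\sqrt N\big)=\iota Qe_j\oplus v_j/\sqrt N.
$$

Since $W$ is orthogonal, Lemma 2 and (1) yield

$$
\|W\iota E-\iota QE\|_F^2\le\frac4N\sum_j\|v_j\|_2^2\le C\varepsilon^2r.
$$

By Lemma 1, $QE$ is within $8\varepsilon\sqrt r$ of $(0;A)$. Under the assignment in Step 6, $O\iota(0;A)$ becomes $A$. The triangle inequality gives $\|P'-P\|_F\le C_0\varepsilon\sqrt r$.

**Part (ii).** Use the commutator construction. The reserved rows carry energy at most $(h+1)r^2/m\le\varepsilon^2r$. By (1), at most $\varepsilon^2r$ rows and $\varepsilon^2r$ columns of $A_0$ have $\ell_1$ norm above $N$. Each carries energy at most one. Hence $\|A-P\|_F^2\le4\varepsilon^2r$.

The matrix $Z=\theta\sum_aJ_a$ has mean $\pi A/(2L)$. By independence,

$$
L\,\mathbb E\|Z\|_F^2\le L\|\mathbb EZ\|_F^2+L\theta^2h\frac{|A|_1}N
\le\frac{\pi^2}4\Big(\frac rL+\frac{N^2}{hL}\varepsilon^2r\Big)\le4\varepsilon^2r. \tag{4}
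$$

The random sign makes the entries of $\mathbb EG$ between the middle block and the other two blocks vanish. The principal submatrix of $\mathbb EW$ on blocks 1 and 2 is therefore $(\mathbb E\widehat G)^L$.

Let $F$ be the inclusion of these two blocks in $\mathbb R^m$, and put $U=e^{\pi H(A)/2}=(e^{H(\mathbb EZ)})^L$. Then

$$
\begin{aligned}
\mathbb E\|WF-FU\|_F^2&=2\operatorname{tr}\big[U^\top\big(U-(\mathbb E\widehat G)^L\big)\big]\\
&\le2L\,\|e^{H(\mathbb EZ)}-\mathbb E\widehat G\|_*\\
&\le2L\big(\|\mathbb EZ\|_F^2+32\,\mathbb E\|Z\|_F^2\big)\le264\,\varepsilon^2r.
\end{aligned}
$$

The second line telescopes a difference of powers of contractions. The third uses Lemma 3, inequality (4), and the bound $\|e^X-I-X\|_*\le\|X\|_F^2/2$ for skew-symmetric $X$.

Fix an outcome satisfying this bound. Lemma 1 gives $\|P'-P\|_F\le27\varepsilon\sqrt r$. Up to a permutation, each $R_i$ is block diagonal with blocks of order at most $h+1$. Each column of $P'$ thus has at most $(h+1)^{4L}$ nonzero entries. Finally, $h\ge N\wedge(\varepsilon^2\kappa/3)$ and $h+1\le\kappa\wedge2N$, which gives the stated bound on $\log k$. ∎

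## Appendix B Proof of Theorem 2

### B.1 Some technical lemmas

The first lemma shows that a sparse Gram factorization limits the weight a matrix can place on a graph of large girth.

**Lemma 4 (Edge bound).** *Let $z\ge2$ and $0<\rho<1$. Let $d$ be the least integer with $\rho^d\le1/z$, put $\beta=K^{d+1}$, and let $g$ be the least integer with $\rho^g\le(z\beta)^{-2}$. Let $\mathcal G$ be a bipartite graph with $\nu$ vertices, maximum degree at most $K$, and girth above $2g$. Suppose that $|F|_0\le z\nu$ and*

$$
F^\top F=\begin{pmatrix}I&M\\M^\top&I\end{pmatrix},
$$

*where the blocks are indexed by the two sides of $\mathcal G$. Then*

$$
\sum_{ij\in\mathcal G}|M_{ij}|\le5\nu d/\rho.
$$

*Proof.* Give each edge $ij$ the sign of $M_{ij}$, taking $+1$ when the entry is zero. The sign of a path is the product of its edge signs. Note that $d\le g$, and that two vertices are joined by at most one path of length at most $g$.

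If $\mathrm{dist}(x,y)\le d$, let $\Phi_t(x,y)$ be $t^{\mathrm{dist}(x,y)}$ times the sign of the shortest path. Otherwise let $\Phi_t(x,y)=0$. We claim that

$$
\sum_{f\text{ a row of }F}f^\top\Phi_tf\ge-8\nu\qquad\text{for }|t|\le\rho. \tag{5}
$$

The proof of (5) works for arbitrary edge signs. Negating $t$ amounts to reversing all signs, so we may assume $t\ge0$.

Positivity of $F^\top F$ gives $\|M\|_2\le1$, so every row satisfies $\|f\|_2^2\le\|F\|_2^2\le2$. A ball of radius $d$ has at most $\beta$ vertices, so $\|\Phi_t\|_2\le\beta$. At most $\nu/\beta$ rows have more than $z\beta$ nonzero entries. Together they contribute at least $-2\nu$.

Consider any other row $f$. Let $\mathcal G_f$ be the subgraph induced by the vertices within distance $d$ of its support. It has at most $z\beta^2$ vertices. Declare each of its edges open independently with probability $t$.

If $x$ and $y$ lie in the same open component and that component is a tree, let $\Psi(x,y)$ be the sign of the open path between them. Otherwise let $\Psi(x,y)=0$. On each tree component, $\Psi$ is the outer product of a sign vector with itself. Hence $\mathbb E\Psi$ is positive semidefinite.

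Fix $x,y$ in the support of $f$. Distinct paths of length $g$ from $x$ have distinct endpoints. The probability that one of them is open is therefore at most $z\beta^2\rho^g\le1/z$.

Outside this event, the component of $x$ is a tree of depth less than $g$. Indeed, a reachable open cycle would supply an open path of length $g$ from $x$. In that case $\Psi(x,y)$ equals $\Psi'(x,y)$, which we define as the sign of the open path of length at most $g$ from $x$ to $y$, or zero if there is none.

If $\mathrm{dist}(x,y)\le d$, the shortest path lies in $\mathcal G_f$, and $\mathbb E\Psi'(x,y)=\Phi_t(x,y)$. Otherwise $\Phi_t(x,y)=0$ and $|\mathbb E\Psi'(x,y)|\le\rho^d\le1/z$. In both cases,

$$
|\mathbb E\Psi(x,y)-\Phi_t(x,y)|\le3/z.
$$

It follows that $f^\top\Phi_tf\ge-3|f|_1^2/z\ge-6|f|_0/z$. These rows contribute at least $-6\nu$ in total, which proves (5).

The left side of (5) equals $\nu+2\phi(t)$, where $\phi(t)=\sum_{i,j}M_{ij}\Phi_t(i,j)$. This is a polynomial of degree at most $d$, and it is odd because $\mathcal G$ is bipartite. Hence $|\phi|\le9\nu/2$ on $[-\rho,\rho]$. Bernstein's inequality for polynomials of degree at most $d$ states that

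$$
|\phi'(0)|\le\frac d\rho\max_{|t|\le\rho}|\phi(t)|.
$$

Since $\phi'(0)=\sum_{ij\in\mathcal G}|M_{ij}|$, the lemma follows. ∎

The next lemma is needed only for case (c).

**Lemma 5 (Counting supports).** *For $2\le w\le m$, the number of supports of matrices with $m$ rows and orthonormal $w$-sparse columns is at most $\exp(Cm\log w\log m+C_wm)$, where $C_w$ depends only on $w$.*

*Proof.* Let the columns be $x_1,\dots,x_b$, with $b\le m$ and supports $S_1,\dots,S_b$.

*Step 1: Row degrees.* Let $n_j$ be the largest number of these supports that contain a common set $J$ of size $j\ge1$. Among the columns containing such a set, choose a maximal family whose supports are disjoint outside $J$. Their restrictions to $J$ are nonzero and orthogonal, so the family has at most $w$ members. Every other column containing $J$ meets one of them outside $J$. Thus $n_j\le w+w^2n_{j+1}$, and $n_{w+1}=0$. Each row therefore has at most $n_1\le C_w$ nonzero entries.

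*Step 2: Components.* For a set $T$ of columns and $j\notin T$, join two elements of $S_j$ if both belong to some $S_l$ with $l\in T$. Let $c_j(T)$ be the number of connected components. Let $a_t$ be its mean over uniform $T$ of size $t$ and uniform $j\notin T$. Then $w\ge a_0\ge a_1\ge\cdots$.

Fix $T$, and split each $x_j$ with $j\notin T$ into its restrictions to these components. Call these vectors its pieces. For distinct $j,l\notin T$, let $\alpha_{jl}$ count the pieces of $x_j$ that meet $S_l$. Then

$$
\delta_{jl}:=c_j(T)-c_j(T\cup\{l\})=(\alpha_{jl}-1)_+.
$$

The matrix of inner products between the pieces of $x_j$ and those of $x_l$ has rank at most $\alpha_{jl}\wedge\alpha_{lj}$. Its entries sum to $\langle x_j,x_l\rangle=0$, so it vanishes when $\alpha_{jl}=\alpha_{lj}=1$. In every case its rank is at most $\delta_{jl}+\delta_{lj}$.

Choose $h$ columns outside $T$ uniformly, where $2\le h\le b-t$. The Gram matrix of all their pieces has rank at most $m$, while its block diagonal part has full rank. Subadditivity of rank, followed by averaging, gives

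$$
ha_t\le m+2h^2(a_t-a_{t+1}).
$$

If $t<b/2$ and $a_t\ge6m/b$, we may take $h=\lceil2m/a_t\rceil\le3m/a_t$. This gives $a_t-a_{t+1}\ge a_t^2/(18m)$, and hence $1/a_{t+1}-1/a_t\ge1/(18m)$. It follows that $a_t\le18m/t$ for $1\le t\le b/2$. By monotonicity,

$$
\sum_{t<b}a_t\le2w+2\sum_{t=1}^m\min\{w,18m/t\}\le Cm\log w.
$$

The left side is the expected total number of components when the columns are revealed in random order, each relative to its predecessors. Some order therefore has at most $Cm\log w$ components in total.

*Step 3: Encoding.* Record $b$ and such an order, with at most $m\cdot m!$ choices. List each support component by component, so that every row after the first in its component is joined to a row already listed.

The first row of a component has at most $m$ choices. Any other row is specified by a listed row, an earlier column through that row, and an element of that column's support. This gives at most $w^2n_1$ choices. The list length and component boundaries have at most $w2^w$ choices per column. Multiplying these counts proves the lemma. ∎

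### B.2 Proof of Theorem 2

**Reduction.** In each case we construct $A\in\mathbb R^{m\times r}$ such that every column has exactly $K$ nonzero entries, all equal to $K^{-1/2}$, and

$$
\|A^\top A-I\|_F^2\le\varepsilon^2r. \tag{6}
$$

Let $P\in\mathrm{St}(m,r)$ be a polar factor of $A$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, we have $\|P-A\|_F\le\varepsilon\sqrt r$. Thus $P$ is $K$-aligned.

Let $s(\mathbf C)\le kr$, and take an SVD attaining $s(\mathbf C)$. Clip its singular values at one. This is the Frobenius projection onto the spectral norm unit ball, which contains $\mathbf C^*$. It therefore does not increase the distance to $\mathbf C^*$.

Put $w=\lceil k/\varepsilon^2\rceil$. Write the clipped matrix as $M+M'$, where $M'$ collects the rank-one terms whose singular vectors satisfy $|u|_0+|v|_0>w$. There are at most $\varepsilon^2r$ such terms, so $\langle\mathbf C^*,M'\rangle\le\varepsilon^2r$. Also $\langle M,M'\rangle=0$ and $\|PD-AD\|_F\le\varepsilon\sqrt r$. Expanding the square gives

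$$
\|\mathbf C-\mathbf C^*\|_F^2\ge\|\mathbf C^*\|_F^2-2\varepsilon^2r+\|M\|_F^2-2\varepsilon\sqrt r\,\|M\|_F-2\sum_{i,j}|A_{ij}M_{ij}|. \tag{7}
$$

By completing the square in $\|M\|_F$, we see that (2) holds if the last sum is at most $\varepsilon^2r$ or at most $\varepsilon\sqrt r\,\|M\|_F$.

**Cases (a) and (b).** Put $z=3wk$, so that $\log z\le C_\varepsilon\log k$. Take $\rho=1/2$ in case (a) and $\rho=K^{-1/4}$ in case (b). Define $d,\beta,g$ as in Lemma 4.

In both cases $d\le C_\varepsilon\log k$ and $g\ge2$. In case (a), $g\le C_\varepsilon\log k\log K$. In case (b), $\beta\le K^2z^4$ and $K^{2g}\le K^{34}z^{80}$. For sufficiently small $c_\varepsilon$, either hypothesis therefore gives

$$
K^{2g}\le r,\qquad\frac{20d}{\rho\sqrt K}\le\varepsilon^4. \tag{8}
$$

Build a bipartite graph $\mathcal G$ on the $r$ columns and the first $\lceil2r/\varepsilon^2\rceil$ rows. While some column has degree below $K$, join it to a row that has degree below $\lceil\varepsilon^2K\rceil$ and is at distance at least $2g$ from it. Such a row always exists. At most $r/\varepsilon^2$ rows have reached the degree limit, and at most $K^{2g}\le r$ rows are too close.

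The final graph has girth above $2g$, maximum degree $K$, and $\nu\le4r/\varepsilon^2$ vertices. Let $A$ equal $K^{-1/2}$ on its edges and zero elsewhere. There are no 4-cycles, so two columns share at most one row. Hence

$$
\|A^\top A-I\|_F^2\le rK(\lceil\varepsilon^2K\rceil-1)/K^2\le\varepsilon^2r,
$$

which is (6).

Write $M=U\Lambda V^\top$ using the retained terms, and put $\widetilde\Lambda=I-(I-\Lambda)^{1/2}$. Then

$$
F=\begin{pmatrix}\Lambda^{1/2}U^\top&\Lambda^{1/2}V^\top\\I-U\widetilde\Lambda U^\top&0\\0&I-V\widetilde\Lambda V^\top\end{pmatrix}
\quad\text{satisfies}\quad
F^\top F=\begin{pmatrix}I&M\\M^\top&I\end{pmatrix}.
$$

Keep only the columns of $F$ indexed by vertices of $\mathcal G$. The retained singular vectors have at most $w$ nonzero entries each and at most $kr$ in total. The remaining matrix thus has at most $kr+\nu+wkr\le z\nu$ nonzero entries. Lemma 4 and (8) give

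$$
\sum_{i,j}|A_{ij}M_{ij}|\le\frac{5\nu d}{\rho\sqrt K}\le\varepsilon^2r.
$$

Together with (7), this proves (2).

**Case (c).** Fix $K,\kappa,\varepsilon$ and let $r\to\infty$. The hypothesis bounds $w$ in terms of these fixed parameters. Choose $K$ disjoint groups of $m'=\lfloor m/K\rfloor$ rows. In each column of $A$, place $K^{-1/2}$ in one uniform row of each group, with all choices independent.

The overlap of two columns is binomial with parameters $K$ and $1/m'$. Hence

$$
\mathbb E\|A^\top A-I\|_F^2\le\frac{r^2}{Km'}+\frac{r^2}{m'^2}=(1+o(1))\frac r\kappa.
$$

Since $\kappa\ge2/\varepsilon^2$, Markov's inequality shows that (6) holds with probability at least $1/2-o(1)$.

If $\mathbf C$ is contained, the singular vectors $u_l,v_l$ of $M$ are supported on the first $m$ coordinates. The support of $M$ lies in

$$
\Omega=\bigcup_l\mathrm{supp}(u_l)\times\mathrm{supp}(v_l),\qquad|\Omega|\le mw^2.
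$$

By Lemma 5, for large $r$ there are at most $\exp(C\kappa r\log w\log r)$ possible sets $\Omega$.

For a fixed $\Omega$, the number of nonzero entries of $A$ in $\Omega$ is a sum of independent Bernoulli variables. Its mean is $\mu\le mw^2/m'=O(1)$. By the Chernoff bound, it exceeds $\varepsilon^2Kr$ with probability at most

$$
\Big(\frac{e\mu}{\varepsilon^2Kr}\Big)^{\varepsilon^2Kr}\le\exp\{-(1-o(1))\varepsilon^2Kr\log r\}.
$$

For sufficiently small $c_\varepsilon$, the hypothesis gives $C\kappa\log w\le\varepsilon^2K/2$. By a union bound, some $A$ satisfies (6) and has at most $\varepsilon^2Kr$ nonzero entries in every possible $\Omega$. For this $A$, the Cauchy–Schwarz inequality gives

$$
\sum_{i,j}|A_{ij}M_{ij}|\le\varepsilon\sqrt r\,\|M\|_F.
$$

Together with (7), this proves (2). ∎
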